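# On the limits of single-time fits of the generalized diffusion coefficient for fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-dimensional fractional Brownian motion of known Hurst index $H$, recorded at $n$ equally spaced times. We study estimators of its diffusion coefficient $K$ whose level sets are decided by the sign of a sum of functions of individual positions. This class contains every fit with a convex single-time loss, with weights depending arbitrarily on time and position. Without any moment or smoothness assumption, we prove that the worst-case error is at least of order $(\ln n)^{-1/2}$, with probability bounded away from zero. The rate of the ergodic least-squares estimator is therefore optimal in this class. Its prefactor, which diverges as $H\to0$ or $1$, is not optimal near these limits. Given an upper bound on $K$, a randomized fit based on the time of a maximum attains the same rate, for large $n$, with a prefactor independent of $H$.

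---

Particle tracking in cells and membranes often produces subdiffusive trajectories that are well described by fractional Brownian motion (fBm) [1]. The mean square displacement is then $Kt^{2H}$. The coefficient $K$ can respond to changes in the medium that leave $H$ unaffected, and it often has to be extracted from a single record.

Boyer, Dean, Mejía-Monasterio and Oshanin [2] proposed a weighted least-squares fit of $B_t^2$ to $Kt^{2H}$. They showed that one power-law weight makes this fit ergodic. With $n$ the ratio of the observation time to the resolution, the relative variance is asymptotic to $C(H)/\ln n$, where

$$
C(H)=\int_0^1\frac{[1+x^{2H}-(1-x)^{2H}]^2}{x^{1+2H}}\,dx\ \ge\ \frac1{2\min(H,1-H)} .\tag{1}
$$

(The bracket is at least $x^{2H}$, and at least $x$ if $H\ge1/2$.) For Brownian motion, the optimal deterministic weight and the law of the estimator are also known [3]. Estimators that multiply positions taken at different times can reach a variance of order $1/n$ [4,5].

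These results concern quadratic forms with fixed coefficients. They leave open what can be gained from robust losses, medians, extreme values or position-dependent weights. A variance calculation cannot settle this, since the sums involved may be dominated by rare events or have no moments.

In this paper we show that none of these devices improves the logarithmic rate, and that position-dependent weights remove the divergence in Eq. (1). Two of the ideas come from distributed estimation with independent samples. Hadar, Liu, Polyanskiy and Shayevitz [6] showed that a correlation $\rho$ between two observers is visible only at order $\rho^2$ times the information they exchange. Our lower bound uses an estimate of this kind on a tree. Hadar and Shayevitz [7] estimated a correlation from the index of the largest sample, and our example adapts their scheme to a single fBm path.

Let the sampling interval be the unit of time. Under $\mathbb P_K$, the record $(B_1,\dots,B_n)$ is a centered Gaussian vector with covariance $K\Sigma$, where

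$$
\Sigma_{st}=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right)
=\kappa\int_{\mathbb R}\frac{(e^{i\nu s}-1)(e^{-i\nu t}-1)}{|\nu|^{1+2H}}\,d\nu \tag{2}
$$

and $\kappa=\kappa(H)>0$ is a normalizing constant. A *single-time sum* is

$$
S=\sum_{t=1}^n g_t(B_t),
$$

with arbitrary measurable $g_t:\mathbb R\to\mathbb R$. We call $\hat K$ a *single-time fit* if, for every $\theta$, the event $\{\hat K>\theta\}$ has the form $\{S>0\}$ or $\{S\ge0\}$ for some such sum. The $g_t$ may depend on $\theta$, $n$, $H$ and on auxiliary random variables independent of the trajectory.

This definition covers the smallest minimizer of any functional $\sum_tL_t(B_t,K_f)$ whose terms are convex in the trial parameter $K_f$. Indeed, that minimizer exceeds $\theta$ exactly when the right derivative at $\theta$ is negative. It also covers ratios of sums with positive denominator, and maxima and quantiles of the numbers $g_t(B_t)$. Some restriction of this type is necessary: one sum can store all the positions in separate blocks of digits, so an arbitrary function of it could imitate any estimator.

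**Theorem 1.** *For all $H\in(0,1)$, $a>0$ and $p\in(0,1]$ there is $c=c(H,a,p)>0$ with the following property. If $n\ge2$ and $|\ln(K'/K)|\le a/\sqrt{\ln n}$, then every single-time sum satisfies*

$$
\mathbb P_K(S>0)\ge p\quad\Longrightarrow\quad \mathbb P_{K'}(S>0)\ge c .
$$

The same holds for $\{S\ge0\}$, as one sees by using $S+\epsilon$ and letting $\epsilon\downarrow0$.

To apply the theorem to a fit, put $\delta=a/\sqrt{\ln n}$ and $K'=(1+2\delta)K$, and fix the auxiliary variables. Either $\mathbb P_K(\hat K>K+\delta K)\ge1/2$, or the theorem applies to the complementary event. After averaging over the auxiliary variables,

$$
\mathbb P_K(\hat K>K+\delta K)+\mathbb P_{K'}(\hat K\le K'-\delta K)\ge c(H,a).
$$

In particular, for $0<K_-<K_+$, every single-time fit obeys

$$
\sup_{K_-\le K\le K_+}\mathbb E_K\big(\hat K/K-1\big)^2\ \ge\ \frac{c(H,K_+/K_-)}{\ln n}.\tag{3}
$$

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. For all $H\in(0,1)$, $K_+>0$ and $n\ge n_0(H)$, there is a weighted least-squares fit, with random position-dependent weights, such that*

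$$
\mathbb E_K(\hat K-K)^2\le \frac{C_*K_+^2}{\ln n}\qquad\text{for all }0<K\le K_+ .\tag{4}
$$

*It is a single-time fit, and the expectation includes its auxiliary randomness.*

Both proofs need the cost of deforming a trajectory on many scales at once. For vectors in $\mathbb R^n$, write $\langle f,g\rangle=f^{\mathsf T}\Sigma^{-1}g$ and $\|f\|^2=\langle f,f\rangle$. For a function $f$ on $\mathbb R$, let $\tilde f=(f(t)-f(0))_{t=1}^n$. For an interval $I$, let $E_I$ be the Hilbert space of functions in $W^{2,2}(\mathbb R)$ supported in $I$, with

$$
\|f\|_I^2=|I|^{3-2H}\int |f''|^2 .
$$

**Lemma 1.** *Take finitely many intervals, with repetitions allowed, whose lengths are powers of two. Suppose that each point lies in at most $m$ intervals of any given length. Then, for $f_I\in E_I$,*

$$
\Big\|\sum_I\tilde f_I\Big\|^2\le\frac{Cm}{\kappa}\sum_I\|f_I\|_I^2 ,
$$

*where $C$ is absolute.*

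*Proof.* Let $f=\sum_If_I$. Apply Fourier inversion and Cauchy–Schwarz to $\sum_tx_t\tilde f(t)$, and maximize over $x^{\mathsf T}\Sigma x\le1$. By Eq. (2),

$$
\|\tilde f\|^2\le\frac1{4\pi^2\kappa}\int|\hat f(\nu)|^2|\nu|^{1+2H}d\nu .
$$

Let $f_j$ collect the terms with $|I|=2^j$. Cauchy–Schwarz in $j$ bounds the integrand by

$$
\Big[\sum_{j\in\mathbb Z}\frac{|2^j\nu|^{1+2H}}{1+(2^j\nu)^4}\Big]\sum_j2^{-j(1+2H)}\big(1+(2^j\nu)^4\big)|\hat f_j(\nu)|^2 .
$$

The bracket is bounded by an absolute constant, since $1<1+2H<3$. Now use Plancherel's theorem, the overlap bound, and $\int f_I^2\le|I|^4\int|f_I''|^2$. ∎

We shall deduce Theorem 1 from a statement about trees. Consider a rooted tree with $N$ nodes and depth at most $J$. Its non-root nodes are partitioned into pairs $\{v,v'\}$, the two members of a pair having the same parent $\bar v$. They carry standard Gaussian vectors $\xi_v,\xi_{v'}$ of equal finite dimension, called labels. Under $P_\rho$, the labels are jointly Gaussian, different pairs are independent, and

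$$
\mathbb E\,\xi_{v,i}\,\xi_{v',k}=\rho\, r_{v,i}\,\delta_{ik},\qquad r_{v,i}=r_{v',i},\qquad\sum_ir_{v,i}^2\le1 .
$$

Write $P=P_0$. Let $[v]$ be the path from the root to $v$, and let $\xi_{[v]}$ be the labels along it.

**Lemma 2.** *Let $S=\sum_vG_v(\xi_{[v]})$ with real measurable $G_v$. If $|\rho|\le1/2$, $\rho^2(J+\ln N)\le1$ and $P(S>0)\ge p$, then $P_\rho(S>0)\ge c(p)>0$.*

Let us first show how Lemma 2 implies Theorem 1. Constants here may depend on $H$. By scaling and iteration, it suffices to treat $K=1$ and $K'=1+\delta$, with $|\delta|\le\delta_0/\sqrt{\ln n}$ for a small $\delta_0(H)$. We shall pass from $\Sigma$ to $(1+\delta)\Sigma$ in a bounded number of steps.

We start with a Whitney decomposition. Choose smooth functions $\chi$ and $\phi$, supported in $[1/2,2]$ and $[-1,1]$, with $\sum_j\chi(x/2^j)=1$ for $x>0$ and $\sum_k\phi(x-k)=1$. For $z=(j,k,k')\in\mathbb Z^3$, set

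$$
M_z(s,t)=|t-s|^{2H}\,\chi\Big(\frac{t-s}{2^{j+4}}\Big)\,\phi(2^{-j}s-k)\,\phi(2^{-j}t-k').
$$

Then $|t-s|^{2H}=\sum_z[M_z(s,t)+M_z(t,s)]$.

Keep only the pieces that are not identically zero on $\{0,\dots,n\}^2$. There are at most $Cn$ of them, and they satisfy $-4\le j\le\log_2n$ and $6\le k'-k\le34$. The piece $M_z$ is supported in $U_z\times V_z$, where

$$
U_z=2^j[k-1,k+1],\qquad V_z=2^j[k'-1,k'+1].
$$

By scaling, its norm in the Hilbert tensor product $E_{U_z}\otimes E_{V_z}$ is at most a constant $C_1$.

In each factor, project onto the orthogonal complement of the functions vanishing on $\mathbb Z$. This leaves the values at integer points unchanged. A singular value decomposition then gives, on $\mathbb Z^2$, a finite sum

$$
M_z=C_1\sum_ir_{z,i}\,e_{z,i}\otimes e'_{z,i},\qquad\sum_ir_{z,i}^2\le1,
$$

with $(e_{z,i})_i$ orthonormal in $E_{U_z}$ and $(e'_{z,i})_i$ orthonormal in $E_{V_z}$. Hence

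$$
\Sigma=-\frac{C_1}2\sum_{z,i}r_{z,i}\big(\tilde e_{z,i}\otimes\tilde e'_{z,i}+\tilde e'_{z,i}\otimes\tilde e_{z,i}\big).\tag{5}
$$

Let $T$ be the matrix whose columns are all the $\tilde e_{z,i}$ and $\tilde e'_{z,i}$. Lemma 1 says that $\Sigma^{-1/2}T$ has bounded operator norm. Thus $TT^{\mathsf T}\preceq C\Sigma$, and every partial sum in Eq. (5) lies between $-C\Sigma$ and $C\Sigma$.

Let $M^{(0)}$ be the part of Eq. (5) with $0\in U_z\cup V_z$. It has a bounded number of pieces on each scale, so

$$
\|\Sigma^{-1/2}M^{(0)}\Sigma^{-1/2}\|_{\rm HS}^2\le C\ln n .\tag{6}
$$

For all the other pieces, $e_{z,i}(0)=e'_{z,i}(0)=0$.

We arrange these other pieces into trees by the standard one-third shift. Consider the two nested dyadic grids

$$
\{2^l([0,1)+k+(-1)^l\alpha):k,l\in\mathbb Z\},\qquad\alpha\in\{0,1/3\}.
$$

At level $l$, their endpoints are at least $2^l/3$ apart. The convex hull of $U_z\cup V_z$ has length at most $36\cdot2^j$, so it lies in an interval $I_z$ of length $2^{j+7}$ from one of the grids. Cut $I_z$ at a level-$j$ point of that grid lying strictly between $U_z$ and $V_z$. This gives two parts $I_z^-\supset U_z$ and $I_z^+\supset V_z$.

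Sort the pieces by their grid, by $j$ modulo 7, and by their rank among the boundedly many pieces with the same $I_z$. This gives a bounded number of classes. Within a class, a shorter interval $I_{z'}$ lies in $I_z^-$, lies in $I_z^+$, or is disjoint from $I_z$. The intervals $I_z^\pm$ of one class therefore form a tree under inclusion, with root $\mathbb R$, in which $I_z^-$ and $I_z^+$ have the same parent. For this tree, $J+\ln N\le C\ln n$.

Starting from $\Sigma$, add $\delta$ times the contribution of each class to Eq. (5), one class at a time. If $\delta_0$ is small, every intermediate covariance dominates $\Sigma/2$. For a small fixed $\sigma>0$, the Gaussian vector before a given step can thus be written as

$$
X_t=Y_t+\sigma\sum_{z,i}\big[\xi_{z,i}\,e_{z,i}(t)+\xi'_{z,i}\,e'_{z,i}(t)\big].
$$

Here $z$ runs over the current class, the labels have law $P$, and $Y$ is an independent Gaussian vector. Replacing $P$ by $P_\rho$, with $\rho=-C_1\delta/(2\sigma^2)$, produces exactly the next covariance.

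The nodes containing a given time $t$ form a path from the root. Given $Y$, the sum $\sum_tg_t(X_t)$ therefore has the form required in Lemma 2, whose conditions on $\rho$ hold for small $\delta_0$. Suppose that the sum is positive with probability at least $p$. Then the conditional probability is at least $p/2$ on a set of $Y$ of probability at least $p/2$. After the step, the sum is positive with probability at least $(p/2)\,c(p/2)$.

It remains to add $\delta M^{(0)}$. By Eq. (6), the relative entropy $D$ between the two Gaussian laws is at most $C\delta^2\ln n\le C$. The elementary inequality

$$
P'(E)\,\ln\frac1{P''(E)}\le D(P'\|P'')+\ln2\tag{7}
$$

completes the deduction of Theorem 1.

We now prove Lemma 2. Constants in this part depend only on $p$. By Eq. (7), it is enough to construct a law that gives $\{S>0\}$ probability at least $c$ and has relative entropy at most $C$ with respect to $P_\rho$.

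We may assume that each label space is divided into finitely many cells of positive measure, and that $S$ depends only on the cells. Indeed, choose $\epsilon>0$ with $P(S>2\epsilon)>p/2$. Approximate $S$ in $(P+P_\rho)$-measure by such sums $S'$, apply the result to $S'-\epsilon$ with $p/2$ in place of $p$, and pass to the limit.

Call a law *branching* if it has the form $Q=\prod_vq_v(d\xi_v\mid\xi_{[\bar v]})$. Suppose that $W$ is a product of bounded nonnegative functions of single paths, with $\mathbb E_QW>0$. Integrating from the leaves shows that $WQ/\mathbb E_QW$ is again branching, with kernels

$$
q_v\;\frac{\mathbb E_Q[W\mid\xi_{[v]}]}{\mathbb E_Q[W\mid\xi_{[\bar v]}]}.\tag{8}
$$

A *history* is an event $h$ that prescribes the cells along one path $[v]$. The sure event is the history of the root.

The first step is to partition the probability space into sets on which the positive part of $S$ has a definite scale. This is in the spirit of decision-tree regularity lemmas for threshold functions [8]. Start with the whole space $\Omega$. As long as $P(\Omega)>0$, let $Q=P(\cdot\mid\Omega)$ and consider the histories with $Q(h)>0$.

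1. If one of them has $Q(S>0\mid h)<p/2$, select it and *discard* $\Omega\cap h$.
2. Otherwise, choose $\lambda>0$ such that $\max_h\mathbb E_Q[e^{\lambda S}\mid h]=2$. Select a maximizing $h$ and *keep* $A=\Omega\cap h$.

In either case, replace $\Omega$ by $\Omega\setminus h$.

The number $\lambda$ exists because the maximum is continuous, equals 1 at $\lambda=0$, and tends to infinity. Each $Q$ is branching by Eq. (8). No history is selected twice, so the procedure stops. The discarded sets carry at most $p/2$ of the probability of $\{S>0\}$, and histories ending at a given node are disjoint. The kept sets $A_k$ and their histories $h_k$ therefore satisfy

$$
\sum_kP(A_k)\ge p/2,\qquad\sum_kP(h_k)\le N.\tag{9}
$$

Next, fix a kept set $A$, with its $Q$, $h$ and $\lambda$, and put $W=e^{\lambda S}$. Every history $h'$ with $Q(h')>0$ satisfies

$$
p/2\le\mathbb E_Q[W^\alpha\mid h']\le2,\qquad\alpha\in\{0,\tfrac12,1\}.\tag{10}
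$$

Let $Q^\alpha$ be the law proportional to $W^\alpha Q(\cdot\mid h)$, with kernels $q_v^\alpha$. Thus $Q^0=P(\cdot\mid A)$. We write $R=Q^1=\tfrac12WQ^0$.

On the path of $h$, the kernels of all three laws are the Gaussian conditioned on the prescribed cell. Off that path, they are given by Eq. (8) with $W^\alpha$ in place of $W$. By Eq. (10), $\ell_v=dq_v^1/dq_v^0$ lies in $[p/4,4/p]$. The ratios in Eq. (8) telescope along a path, so the density of the law of any $\xi_{[v]}$ under $Q^\alpha$, relative to its law under $Q^0$, also lies in $[p/4,4/p]$.

Put $d_v=D(q_v^1\|q_v^0)$, a function of $\xi_{[\bar v]}$. On $[p/4,4/p]$, the functions $x\ln x-x+1$, $x\ln^2x$ and $(\sqrt x-1)^2$ are comparable. The squared Hellinger distance is at most the relative entropy. Together with the triangle inequality, these facts give

$$
\int\ln^2\ell_v\,dq_v^1\le Cd_v,\qquad
d_v\le C\big[D(q_v^{1/2}\|q_v^0)+D(q_v^{1/2}\|q_v^1)\big].\tag{11}
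$$

Path marginals under $R$ and $Q^{1/2}$ are comparable, so the chain rule yields

$$
\begin{aligned}
D(R\|Q^0)=\mathbb E_R\sum_vd_v&\le C\big[D(Q^{1/2}\|Q^0)+D(Q^{1/2}\|Q^1)\big]\\
&=C\ln\frac{\mathbb E_Q[W\mid h]}{\mathbb E_Q[\sqrt W\mid h]^2}\le C .
\end{aligned}\tag{12}
$$

A *recoupling* $R'$ of $R$ is generated pair by pair, starting at the root. Each $(\xi_v,\xi_{v'})$ is drawn from a coupling of $q_v^1$ and $q_{v'}^1$ that depends only on $\xi_{[\bar v]}$. Every path has the same law under $R'$ as under $R$. Since $A$ is an intersection of events involving one path each, $R'(A)=1$.

On $A$ we have $W/2=\prod_v\ell_v$. Since $d_v\ge0$,

$$
\lambda S\ge\ln2+\sum_v\zeta_v,\qquad\zeta_v=\ln\ell_v-d_v .
$$

Under $R'$, the pair sums $\zeta_v+\zeta_{v'}$ are martingale differences. By Eqs. (11) and (12), $\sum_v\zeta_v$ has mean zero and variance at most $2\sum_v\mathbb E_R\zeta_v^2\le C$. Cantelli's inequality gives

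$$
R'(S>0)\ge c\qquad\text{for every recoupling }R'.\tag{13}
$$

We now choose two recouplings $R^\pm$, adapted to $P_{\pm\rho}$. Treating both signs together will cancel the terms linear in $\rho$.

Fix a pair and the labels of its ancestors. Let $q,q'$ be its two kernels under $R$, let $\gamma$ be the standard Gaussian law, and put $\rho_i=\rho r_{v,i}$. The law $\gamma_\pm$ of this pair under $P_{\pm\rho}$ has density $\Theta_\pm$ relative to $\gamma\otimes\gamma$, where

$$
\ln\Theta_\pm(x,y)=\sum_i\Big[-\tfrac12\ln(1-\rho_i^2)+\frac{\pm2\rho_ix_iy_i-\rho_i^2(x_i^2+y_i^2)}{2(1-\rho_i^2)}\Big].
$$

For couplings $\pi_\pm$ of $q$ and $q'$, define the excess entropies

$$
\Delta_\pm=D(\pi_\pm\|\gamma_\pm)-D(q\|\gamma)-D(q'\|\gamma)
=D(\pi_\pm\|q\otimes q')-\mathbb E_{\pi_\pm}\ln\Theta_\pm .
$$

If the pair meets the path of $h$, take $\pi_\pm=q\otimes q'$. Then

$$
\Delta_++\Delta_-\le2\rho^2\,\mathbb E_{q\otimes q'}\sum_ir_{v,i}^2(x_i^2+y_i^2).\tag{14}
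$$

For the other pairs we use Talagrand's transport inequality [9]: there is a map $x\mapsto x+u(x)$ carrying $\gamma$ to $q$, with $\mathbb E_\gamma|u|^2\le2D(q\|\gamma)$. Choose $u'$ likewise for $q'$, and let $\pi_\pm$ be the image of $\gamma_\pm$ under these two maps.

By data processing, $D(\pi_\pm\|q\otimes q')\le\mathbb E_{\gamma_\pm}\ln\Theta_\pm$. Now expand $\ln\Theta_\pm(x+u,y+u')$. The terms linear in $u$ and $u'$ cancel in expectation, because $\mathbb E_{\gamma_\pm}[y_i\mid x]=\pm\rho_ix_i$ and symmetrically. We obtain

$$
\Delta_\pm\le\sum_i\frac{\rho_i^2\,\mathbb E(u_i^2+u_i'^2)\mp2\rho_i\,\mathbb E_{\gamma_\pm}[u_i(x)u_i'(y)]}{2(1-\rho_i^2)} .
$$

The Hermite expansion (Gebelein's inequality) bounds the covariance of $u_i(x)$ and $u_i'(y)$, in absolute value, by $\frac12|\rho|\,\mathbb E(u_i^2+u_i'^2)$. The products of their means cancel between the two signs. Thus

$$
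\Delta_++\Delta_-\le6\rho^2\big[D(q\|\gamma)+D(q'\|\gamma)\big].\tag{15}
$$

To add up these bounds, note that the sum of $\mathbb E_RD(q_v^1\|\gamma)$ over the nodes off the path of $h$ equals

$$
D\big(R\,\|\,P(\cdot\mid h)\big)=D(R\|Q^0)+\ln\frac{P(h)}{P(A)} .
$$

Let $\Xi$ be the maximum, over all paths from the root, of the sum of $\sum_ir_{v,i}^2(\xi_{v,i}^2+\xi_{v',i}^2)$ along the path. The chain rule and Eqs. (12), (14) and (15) give

$$
D(R^+\|P_\rho)+D(R^-\|P_{-\rho})\le2D(R\|P)+6\rho^2\Big[C+\ln\frac{P(h)}{P(A)}\Big]+2\rho^2\,\mathbb E_R\Xi .\tag{16}
$$

Finally, mix over the kept sets with weights $\omega_k=P(A_k)/\sum_lP(A_l)$, obtaining laws $\bar R$ and $\bar R^\pm$. The $A_k$ are disjoint. The relative entropy of each mixture is therefore the average of those of its components plus the same term $\sum_k\omega_k\ln\omega_k$, which cancels in Eq. (16). Equations (9) and (12) and Jensen's inequality give

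$$
D(\bar R\|P)\le C+\ln\frac2p,\qquad\sum_k\omega_k\ln\frac{P(h_k)}{P(A_k)}\le\ln\frac{2N}p .
$$

Moreover $\mathbb E_Pe^{\Xi/4}\le N2^J$, so the variational formula for entropy gives

$$
\mathbb E_{\bar R}\Xi\le4\big[D(\bar R\|P)+J+\ln N\big].
$$

Average Eq. (16) and drop the nonnegative term $D(\bar R^-\|P_{-\rho})$. The result is

$$
D(\bar R^+\|P_\rho)\le C\big[1+\rho^2(J+\ln N)\big]\le C .
$$

By Eq. (13), $\bar R^+(S>0)\ge c$. Equation (7) now proves Lemma 2, and with it Theorem 1. ∎

We turn to the prefactor and to the proof of Theorem 2. From here on, $c$ and $C$ are absolute. For a centered Gaussian vector $Z$ with covariance $\Sigma$, let $\tau$ be the time of its maximum, and let

$$
\mu_t=\mathbb E[Z\mid\tau=t]\in\mathbb R^n
$$

be the mean profile of a trajectory that peaks at $t$.

The observer simulates an independent fBm $w$ with unit coefficient and computes

$$
\hat\varrho_t=\frac{\langle\mu_t,w\rangle}{\|\mu_t\|^2},\qquad k_t=K_+\big([\hat\varrho_t]^{-2}-1\big),
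$$

where $[\,\cdot\,]$ denotes the nearest point of $[2^{-1/2},1]$. These numbers do not involve the data. The estimate $\hat K$ is the minimizer of

$$
F(K_f)=\frac12\sum_{t=1}^ne^{\beta(B_t+\sqrt{K_+}\,w_t)}\,(k_t-K_f)^2 ,\tag{17}
$$

which is a convex single-time loss.

The vector $Z=(B+\sqrt{K_+}\,w)/\sqrt{K+K_+}$ has covariance $\Sigma$. If $g>0$ is the gap between its two largest entries, then

$$
|\hat K-k_\tau|\le K_+\min\big(1,ne^{-\beta\sqrt{K_+}\,g}\big).
$$

The law of $g$ does not depend on $K$. We may therefore fix $\beta$ so large that $\mathbb E_K(\hat K-k_\tau)^2\le K_+^2/n$ for all $K$, and it remains to study $k_\tau$.

We have $w=\varrho Z+\sqrt{1-\varrho^2}\,Z'$, where $\varrho=(1+K/K_+)^{-1/2}$ and $Z'$ is an independent copy of $Z$. Given $\tau=t$, the mean of $\hat\varrho_t$ is thus exactly $\varrho$.

The set $\{\tau=t\}$ is convex. By the Brascamp–Lieb inequality [10], conditioning a Gaussian vector on a convex set does not increase the variance of any linear functional. The conditional variance of $\hat\varrho_t$ is therefore at most $\|\mu_t\|^{-2}$, and

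$$
\mathbb E_K[(k_\tau-K)^2\mid\tau=t]\le K_+^2\min\big(1,\,32\,\|\mu_t\|^{-2}\big).\tag{18}
$$

The maximum is rarely near an end of the record. Suppose that $\tau\le\sqrt n$, and extend $Z$ to continuous time. Gaussian tail bounds, applied on $[1,\sqrt n]$ and on each unit interval, show that $\sup_{[1,n]}(Z_s-Z_1)\le n^{2H/3}$ except on an event of superpolynomially small probability. Molchan [11] proved that a unit fBm stays below 1 on $[0,T]$ with probability $T^{-(1-H)+o(1)}$. By scaling,

$$
\mathbb P(\tau\le\sqrt n)\le n^{-(1-H)/3+o(1)} .
$$

Time reversal gives the same bound at the other end. Theorem 2 thus follows from Eq. (18) and the next estimate.

**Lemma 3.** *If $n\ge n_0(H)$ and $\sqrt n<t\le n-\sqrt n$, then $\|\mu_t\|^2\ge c\ln n$, with $c>0$ absolute.*

*Proof.* Put $\Lambda(f)=-\langle f,\mu_t\rangle$. Let $f\ge0$ be a nonzero vector with $f(t)=0$ and $\|f\|\le1$. We can write $Z=Y+\xi f$, with $\xi$ standard Gaussian and independent of $Y$, and then $\mathbb E[\xi\mid Z]=\langle f,Z\rangle$.

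Given $Y$ and $\tau=t$, the variable $\xi$ is a standard Gaussian conditioned to lie below

$$
b=\min_{s:\,f(s)>0}\frac{Y_t-Y_s}{f(s)} .
$$

Its mean is $-\psi(b)$, where $\psi=\varphi/\Phi$ is the ratio of the normal density to the normal distribution function. This ratio is decreasing. Moreover $Z_t-Z_s\ge f(s)(b-\xi)$ and $b+\psi(b)\ge\max(b,0)$. Hence

$$
\Lambda(f)=\mathbb E[\psi(b)\mid\tau=t],\qquad
\mu_t(t)-\mu_t(s)\ge f(s)\,\mathbb E[\max(b,0)\mid\tau=t].\tag{19}
$$

By homogeneity, $\Lambda$ is nonnegative on all nonnegative vectors that vanish at $t$.

Let $L=\lceil10/H\rceil$, so that $L\ge11$ and $LH\le11$. Consider the integers $j$ with $j\ge2L$ and $2^{j+2}\le\sqrt n$. For $n\ge n_0(H)$, their number $J'$ is at least $\frac12\ln n$. Fix a smooth $\eta:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$, and put

$$
\eta_{x,a}(s)=\eta\Big(\frac{s-t-x}a\Big)+\eta\Big(\frac{s-t+x}a\Big).
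$$

Divide $[2^j,2^{j+1}]$ into $2^{L-1}$ equal intervals, and let $x$ run over their midpoints, which are integers. Define one broad deformation and a family of narrow ones:

$$
F_j=\epsilon\sqrt\kappa\,2^{jH}\eta_{3\cdot2^{j-1},\,2^j},\qquad
f_{j,x}=\epsilon\sqrt{\kappa/L}\;2^{jH}\sum_{i=L}^{2L-1}\eta_{x,\,2^{j-i}} .
$$

They all vanish at $0$ and at $t$, and $\sum_xf_{j,x}\le\sqrt L\,F_j$. Since $2^{2iH}\le2^{44}$ in the last sum, Lemma 1 provides an absolute $\epsilon>0$ for which

$$
\|f_{j,x}\|\le1,\qquad\Big\|\sum_jy_jF_j\Big\|^2\le\sum_jy_j^2\quad\text{for all real }y_j .
$$

By duality, $\sum_j\Lambda(F_j)^2\le\|\mu_t\|^2$.

If $\|\mu_t\|^2\ge J'/2$, we are done. Otherwise at least $J'/2$ scales have $\Lambda(F_j)\le1$, and we call these good. On a good scale, positivity of $\Lambda$ gives a midpoint $x_j$ with $\Lambda(f_{j,x_j})\le\sqrt L\,2^{1-L}$.

Apply Eq. (19) to $f_{j,x_j}$. By Markov's inequality, with conditional probability at least $1/2$,

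$$
\psi(b)\le\sqrt L\,2^{2-L}<\varphi(\sqrt L/2)\le\psi(\sqrt L/2),
$$

and so $b\ge\sqrt L/2$. Since $f_{j,x_j}(t\pm x_j)=\epsilon\sqrt{\kappa L}\,2^{jH}$, it follows that

$$
\mu_t(t)-\mu_t(t\pm x_j)\ge\tfrac14\epsilon\sqrt\kappa\,L\,2^{jH}.\tag{20}
$$

Now consider the linear functional

$$
\Gamma(Z)=\sum_{j\text{ good}}2^{-jH}\big(2Z_t-Z_{t+x_j}-Z_{t-x_j}\big).
$$

Equation (20) gives $\Gamma(\mu_t)\ge\frac14\epsilon\sqrt\kappa\,LJ'$. With $\vartheta(y)=|y|^{-H}\min(1,y^2)$, Eq. (2) bounds the unconditional variance by

$$
\operatorname{Var}\Gamma(Z)\le16\kappa\int\Big(\sum_{j\text{ good}}\vartheta(2^j\nu)\Big)^2\frac{d\nu}{|\nu|}\le\frac{C\kappa J'}{H^2},
$$

because $\sup_\nu\sum_{j\in\mathbb Z}\vartheta(2^j\nu)$ and $\int\vartheta(y)\,dy/|y|$ are both at most $C/H$. By Cauchy–Schwarz, $\Gamma(\mu_t)^2\le\|\mu_t\|^2\operatorname{Var}\Gamma(Z)$. The factor $\kappa$ cancels, and

$$
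\|\mu_t\|^2\ge c\,L^2H^2J'\ge c\ln n .
$$

This proves Lemma 3 and Theorem 2. ∎

In conclusion, for known $H$ and for $K$ in a fixed interval $[K_-,K_+]$, the smallest worst-case mean square error of a single-time fit is of exact order $1/\ln n$. The slow convergence found in Ref. [2] therefore persists for every convex single-time loss and every choice of weights. The growth of the prefactor for nearly localized or nearly ballistic motion can be avoided. By Eqs. (1) and (4), the fit (17) improves the asymptotic prefactor by a factor of at least $c\,(K/K_+)^2/\min(H,1-H)$, which is unbounded at both ends.

We have not optimized $C_*$, and we claim no gain at moderate $H$ or for records of practical length. The best constant in Eq. (3), as a function of $H$, remains to be determined.

---

[1] S. C. Weber, A. J. Spakowitz and J. A. Theriot, Phys. Rev. Lett. **104**, 238102 (2010); J.-H. Jeon, H. Martinez-Seara Monne, M. Javanainen and R. Metzler, Phys. Rev. Lett. **109**, 188103 (2012).

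[2] D. Boyer, D. S. Dean, C. Mejía-Monasterio and G. Oshanin, *On ergodic least-squares estimators of the generalized diffusion coefficient for fractional Brownian motion*, arXiv:1301.7638.

[3] D. Boyer, D. S. Dean, C. Mejía-Monasterio and G. Oshanin, Phys. Rev. E **86**, 060101(R) (2012); J. Stat. Mech. P04017 (2013).

[4] W. Deng and E. Barkai, Phys. Rev. E **79**, 011112 (2009).

[5] D. S. Grebenkov, *Optimal and sub-optimal quadratic forms for non-centered Gaussian processes*, arXiv:1307.0185.

[6] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, *Communication complexity of estimating correlations*, arXiv:1901.09100.

[7] U. Hadar and O. Shayevitz, *Distributed estimation of Gaussian correlations*, IEEE Trans. Inf. Theory **65**, 5323 (2019).

[8] I. Diakonikolas, R. A. Servedio, L.-Y. Tan and A. Wan, *A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions*, Proc. 25th IEEE Conference on Computational Complexity (2010).

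[9] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[10] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[11] G. M. Molchan, Commun. Math. Phys. **205**, 97 (1999).
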